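# Tight Bounds on Stable Samples for Sequential PBVI in zs-POSGs

Claude

*Autonomous unpublished manuscript*

## Abstract

The exploitability guarantee for sequential point-based value iteration in zero-sum partially observable stochastic games (zs-POSGs) requires a cover of all reachable occupancy states. Such a cover can be doubly exponential in the horizon $\ell$. We determine how far this requirement can be reduced when value envelopes are not truncated. A sample is *$\varepsilon$-stable* if a backward sweep over any sample containing it returns a policy with exploitability at most $\varepsilon$, whichever optimal solutions the linear programmes return. Covering bounds can certify only stable samples. We show that every game has a $0$-stable sample with at most $(|\mathcal A_2||\mathcal Z_2|)^{\ell(\ell-1)/2}$ points per sub-stage, where $\mathcal A_2$ and $\mathcal Z_2$ are the opponent's action and observation sets. We then construct games with binary actions and observations, $O(\ell^3)$ states and rewards in $[-1,1]$ that match this bound up to the constant in the exponent. For discount factors $\gamma\ge1-1/\ell$, every $\varepsilon$-stable sample of these games has $2^{\Omega(\ell^2)}$ points, even when $\varepsilon$ is a small constant times $\ell$. This is superpolynomial in the size of the sequence-form linear programme that solves the game exactly.

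## 1 Introduction

Point-based value iteration (PBVI) replaces a continuous planning space by a finite sample and bounds the resulting error by the sample's covering radius (Pineau et al., 2003). For POMDPs, a suitable cover of the beliefs reached by an optimal policy already suffices (Hsu et al., 2007). An opponent complicates this picture. A continuation that is optimal along equilibrium play may be exploited by an earlier deviation (Burch et al., 2014).

Occupancy states extend dynamic programming to zs-POSGs (Wiggers et al., 2016; Delage et al., 2023; Escudie et al., 2025). Recently, Escudie et al. (2026a) split each backup into two sub-stages, solved by linear programmes (LPs). For rewards in $[-1,1]$, their Theorem 4.5 bounds the exploitability of sequential PBVI by
$$8\delta\sum_{t<\ell}(t+1)\gamma^t, \tag{1}$$
where $\delta$ is the covering radius of the entire reachable space. Making this bound informative can require doubly exponentially many points. Escudie et al. (2026b) identify coverage as an obstacle and turn to policy iteration. Lower bounds for related methods, such as double oracle, count the iterations of a particular expansion rule (Zhang & Sandholm, 2024). They do not say which occupancies a point-based guarantee must cover.

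Two properties of (1) make this question precise. The bound holds for every choice among optimal LP solutions, and it persists when points are added. We study all guarantees with these two properties, including those whose reference set or metric is tailored to the game. Throughout, envelopes are untruncated (Assumption 2.1).

We obtain two results. First, it suffices to cover a game-dependent set whose size is $2^{O(\ell^2)}$ for a fixed number of opponent actions and observations. A sample containing this set yields an exactly optimal policy. Second, we construct binary games in which every sample of at most $2^{\ell^2/2000}$ points, however it is placed, has a superset on which a sweep can fail. For large $\ell$ and $\gamma\ge1-1/\ell$, the resulting exploitability is a constant fraction of the payoff range.

The upper bound iterates the Helly-type optimality certificates of convex minimisation (Basu et al., 2017). The lower bound borrows two familiar devices: a random direction nearly orthogonal to all queries (Nemirovski, 1994) and polynomial fingerprinting (Motwani & Raghavan, 1995). We combine them with an entropy argument and a mechanism that amplifies exponentially small planning errors.

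## 2 Preliminaries

We recall the planning model of Escudie et al. (2026a) and then define stability. Logarithms are in base two.

### 2.1 Sequential Occupancy Planning

A zs-POSG has finite sets of states $\mathcal S$, actions $\mathcal A_i$ and private observations $\mathcal Z_i$, an initial distribution $b$, a horizon $\ell$ and a discount factor $\gamma\in(0,1)$. Rewards lie in $[-1,1]$, and player 1 maximises. A decision rule $d_i$ maps the private action–observation histories $\mathcal H_{i,t}$ to action distributions.

Stage $t$ has two sub-stages. An occupancy $x$ at $(1,t)$ is the law of the state and both histories under some sequence of earlier rules. At $(2,t)$, it also includes player 1's current action, which player 2 does not observe. We write $\tau(x,d_i)$ for the successor occupancy and $\rho(x,d_2)$ for the expected reward. An occupancy determines its predecessor, because histories record actions and the law of the state given both histories does not depend on the rules.

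For a continuation policy $\pi$ of player 1, let $J_\pi(x)$ be its return against a best response. Set $v^*(x)=\max_\pi J_\pi(x)$. The minimax theorem holds at every occupancy, and
$$v^*(x)=\max_{d_1}v^*(\tau(x,d_1))\ \text{ at }(1,t),\qquad v^*(x)=\min_{d_2}\big[\rho(x,d_2)+\gamma v^*(\tau(x,d_2))\big]\ \text{ at }(2,t)$$
(Escudie et al., 2026a, Proposition 3.3 and Appendix A). The exploitability of $\pi$ is $v^*(b)-J_\pi(b)$.

### 2.2 Point-Based Sweeps

A *sample* is a finite set of nonterminal occupancies that meets every nonterminal sub-stage and is closed under predecessors. An *envelope* is a finite set $\Gamma$ of vectors, with value
$$\mathrm{Val}_\Gamma(x)=\sum_{h_2}\min_{\alpha\in\Gamma}\langle x(\cdot,h_2),\alpha\rangle.$$

A *sweep* starts from the zero envelope at $(1,\ell)$ and otherwise empty caches, and proceeds backwards. At each sampled $x$, it chooses a solution $\sigma$ maximising $Q_\sigma(x)$, where $\Gamma'$ ranges over the cache of the next sub-stage:
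$$\sigma=(d_1,\Gamma'),\qquad Q_\sigma(x)=\mathrm{Val}_{\Gamma'}(\tau(x,d_1))\qquad\text{at }(1,t), \tag{LP$_1$}$$
$$\sigma=\lambda,\qquad Q_\sigma(x)=\min_{d_2}\sum_{\Gamma'}\lambda(\Gamma')\big[\rho(x,d_2)+\gamma\mathrm{Val}_{\Gamma'}(\tau(x,d_2))\big]\qquad\text{at }(2,t). \tag{LP$_2$}$$
Here $\lambda$ is a probability vector. The sweep then stores an envelope $\Gamma$ and a policy $\pi_\Gamma$. At $(1,t)$, this policy plays $d_1$ and follows $\pi_{\Gamma'}$. At $(2,t)$, it privately draws $\Gamma'\sim\lambda$ and follows $\pi_{\Gamma'}$. The sweep returns the policy stored at $b$.

**Assumption 2.1 (Untruncated envelopes).** *The envelope $\Gamma$ generated by $\sigma$ has entries in $[-\ell,\ell]$ and satisfies $Q_\sigma\le\mathrm{Val}_\Gamma\le J_{\pi_\Gamma}$ at every occupancy of its sub-stage.*

Keeping all back-projected vectors attains the left inequality. The best-response envelope of Escudie et al. (2026a, Theorem 4.1) attains the right one. The assumption does not cover their witness update, which keeps only vectors selected at sampled beliefs. Note that $Q_\sigma\le v^*$ for every feasible $\sigma$, since $Q_\sigma$ is at most the guarantee of the corresponding policy.

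### 2.3 Stable Samples

**Definition 2.2.** A sample $X$ is *$\varepsilon$-stable* if every sweep over every sample $X'\supseteq X$ returns a policy with exploitability at most $\varepsilon$, for every choice of optimal solutions.

Consider any exploitability bound that depends only on the game and the sample, and that does not increase when points are added. If it certifies error $\varepsilon$ for $X$, then $X$ is $\varepsilon$-stable. Every covering bound is of this kind.

Some requirement on the choice of solutions is necessary. With favourable choices, one trajectory solves any game (Lemma B.1).

## 3 A Smaller Set to Cover

At player 1's sub-stage, one successor certifies the optimal value. At player 2's sub-stage, we must certify the minimum of a convex function, which takes several successors.

**Lemma 3.1** (Proof in App. A)**.** *Fix $x$ at $(2,t)$ and let $F(d)=\rho(x,d)+\gamma v^*(\tau(x,d))$. There are a constant $c$ and at most $1+|\mathcal H_{2,t}|(|\mathcal A_2|-1)$ rules $d^j$ with the following property. If affine functions $A_j\le F$ satisfy $A_j(d^j)\ge F(d^j)-\eta$ for all $j$, then $\min_d\max_jA_j(d)\ge v^*(x)-c\eta$.*

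For a finite set $T$, let $\delta_T(X)$ be the largest $\ell_1$-distance from a point of $T$ to its nearest point of $X$ at the same sub-stage.

**Theorem 3.2** (Proof in App. A)**.** *Under Assumption 2.1, every game has a sample $T$ and a constant $C$ such that every sweep over any sample $X$ returns a policy with exploitability at most $C\delta_T(X)$. The number of points of $T$ at each sub-stage is at most*
$$\prod_{t=0}^{\ell-2}\big(1+|\mathcal H_{2,t}|(|\mathcal A_2|-1)\big)\le(|\mathcal A_2||\mathcal Z_2|)^{\ell(\ell-1)/2}.$$
*In particular, $T$ is $0$-stable.*

The size bound does not depend on $\mathcal S$, $\mathcal A_1$ or $\mathcal Z_1$. When player 2 has a single action, $T$ is one trajectory. In general, it is a product of exponentially large branching factors. The next section shows that such a product is unavoidable.

## 4 A Matching Lower Bound

### 4.1 The Game

Let $n=\lfloor\ell/20\rfloor$. The game $\mathcal G_\ell$ has $3n$ *levels*. Levels $k\le n$ are *amplifying*, with parameters
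$$p_k=2^{-k-2},\qquad\omega_k=2^{-k-5},\qquad\beta_k=2^{-2k-13}.$$
Levels $k>n$ are *branching*, with $p_k=1/(8n)$.

The initial state contains a hidden *mode*, equal to $k$ with probability $p_k$. With the remaining probability, which is at least $1/2$, the mode is $0$. The state then also contains a uniform $\zeta\in\mathbb F_q$, where $q\in[14n,28n]$ is prime.

Actions and observations are binary. Unless specified below, actions have no effect, observations are constant and rewards are zero. Play has five phases.

1. During $7n$ stages, player 2 observes a uniform string $z\in\{0,1\}^{7n}$.
2. During $3n$ stages, player 2 privately chooses signs $a_1,\dots,a_{3n}\in\{\pm1\}$.
3. During $n$ stages, player 1 observes the binary expansion of the mode.
4. During $7n$ stages, player 2 plays a string $z'$, and player 1 observes each bit after it is played. Player 1's first $n$ actions in this phase are guesses of the simultaneous bits of $z'$.
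5. In mode $k\in\{1,\dots,n\}$, player 1 uses two stages to choose a pair $(g,c)\in\{(\pm\beta_k,0),(\pm\omega_k,\beta_k)\}$. In other modes, these two stages are idle.

From stage $18n+2$ onwards, the state is absorbing and pays at each stage
$$R=\begin{cases}\mathbf 1\big[\sum_{j=0}^{7n-1}(z_j-z'_j)\zeta^j\ne0\text{ in }\mathbb F_q\big]&\text{in mode }0,\\[2pt] (a_kg-c)/p_k&\text{in an amplifying mode }k,\\[2pt] a_k\big(\mathbf 1[\text{all }n\text{ guesses are right}]-2^{-n}\big)/4&\text{in a branching mode }k.\end{cases}$$

The state stores the stage and the mode, together with either $\zeta$ and a running sum or a constant number of bits. Hence $|\mathcal S|=O(\ell^3)$. Moreover, $|R|\le1/4$ outside mode $0$.

### 4.2 The Size of Stable Samples

**Theorem 4.1** (Proof in App. B–C)**.** *Under Assumption 2.1, the following holds for all sufficiently large $\ell$ and all $\gamma\in(0,1)$. For every sample $X$ of $\mathcal G_\ell$ with $|X|\le2^{\ell^2/2000}$, there are a sample $X'\supseteq X$ and a choice of optimal vertex solutions for which the sweep over $X'$ returns a policy with exploitability greater than $2^{-24}\ell\gamma^\ell$.*

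Mode $0$ forces player 2 to replay $z$ faithfully. The $2n$ branching levels then ask player 1 to randomise uniformly over $2^n$ guesses each. We add points that supply competing continuations. Against this competition, each backup must concentrate on a few options at earlier levels, so a small sample cannot supply the required randomness.

The error from a branching level is exponentially small. However, even that error makes a backup prefer a competitor with a larger defect at the last amplifying level. This repeats at each earlier amplifying level until the defect is constant.

**Corollary 4.2.** *Under Assumption 2.1, let $\gamma\in[1-1/\ell,1)$ and $0\le\varepsilon\le2^{-26}\ell$. Over games with binary actions and observations, the worst-case size of a smallest $\varepsilon$-stable sample is $2^{\Theta(\ell^2)}$.*

*Proof.* Apply Theorem 3.2, and Theorem 4.1 with $\gamma^\ell\ge1/4$. □

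**Comparison with existing bounds.** The sequence-form LP of $\mathcal G_\ell$ has size $2^{O(\ell)}$ (Koller et al., 1996), so stable samples are superpolynomially larger. They can nevertheless be far smaller than the covers required by (1).

Indeed, (1) improves on the trivial bound $2\sum_{t<\ell}\gamma^t$ only if $\delta<1/4$. A greedy packing gives $\exp(2^{7n}/8)$ maps $z\mapsto a_1$ that pairwise disagree on more than a quarter of their inputs. Their occupancies are more than $1/2$ apart, so such a cover has $2^{2^{\Omega(\ell)}}$ points.

## 5 Conclusion

With untruncated envelopes, the covering requirement of sequential PBVI can be reduced from doubly exponential size to $2^{O(\ell^2)}$ for fixed opponent action and observation sets. No guarantee that persists under added samples and arbitrary optimal LP solutions can do better than $2^{\Omega(\ell^2)}$ in the worst case. For discount factors near one, allowing an error proportional to the horizon does not help. A guarantee with singly exponential sample size must therefore use more than the sample, such as the stored envelopes or the way ties are resolved.

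**Limitations.** The set $T$ is defined through $v^*$, and the constant $C$ may be large. Theorem 3.2 counts points rather than vectors or running time. Theorem 4.1 chooses among tied LP solutions, and it does not exclude small samples adapted to one particular run. Neither theorem covers truncated envelopes or pruning. We have not optimised the constants.

# Appendix — Detailed Proofs

## A The Reference Set — Proofs of Lemma 3.1 and Theorem 3.2

### A.1 Proof of Lemma 3.1

Let $D$ be the polytope of player 2's rules. Its dimension is $|\mathcal H_{2,t}|(|\mathcal A_2|-1)$.

**Step 1 — Piecewise-affine structure.** For a mixture $\mu$ of deterministic continuations of player 1,
$$\rho(x,d)+\gamma J_\mu(\tau(x,d))=\sum_{h_2,a_2}d(a_2\mid h_2)\,\varphi_{h_2,a_2}(\mu).$$
Each $\varphi_{h_2,a_2}$ takes values in $[-\ell,\ell]$. It is a minimum of finitely many linear functions of $\mu$, one for each deterministic continuation of player 2. Hence $F(d)$ is the maximum of $\langle d,\varphi'\rangle$ over the polytope of vectors $\varphi'$ satisfying $-\ell\le\varphi'\le\varphi(\mu)$ for some $\mu$.

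We may thus write $F=\max_jF_j$ on $D$ for a minimal finite family of affine functions. By minimality, each $F_j$ strictly exceeds the others somewhere. It therefore equals $F$ near some point $d^j$ in the relative interior of $D$.

**Step 2 — Selecting pieces.** The convex sets $\{d\in D:F_j(d)<v^*(x)\}$ have empty intersection, because $\min F=v^*(x)$. By Helly's theorem, at most $\dim D+1$ of them already have empty intersection. Retain these indices. Then $\max_jF_j\ge v^*(x)$ on $D$.

**Step 3 — Recovering each piece.** Choose $s>0$ so that, for all $j$ and all $d\in D$, the point $d^j-s(d-d^j)$ lies in $D$ and satisfies $F=F_j$. The affine function $G=F_j-A_j$ is nonnegative at that point, so
$$0\le(1+s)G(d^j)-sG(d).$$
Since $G(d^j)\le\eta$, we obtain $A_j\ge F_j-(1+1/s)\eta$ on $D$. Take $c=1+1/s$. □

### A.2 Proof of Theorem 3.2

Construct $T$ forwards from $b$. A point at $(1,t)$ receives the successor under one optimal rule. A point $x$ at $(2,t)$ with $t<\ell-1$ receives the successors $\tau(x,d^j)$ from Lemma 3.1. The size bound follows from $|\mathcal H_{2,t}|=(|\mathcal A_2||\mathcal Z_2|)^t$.

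Fix a sweep over $X$ and put $\delta=\delta_T(X)$. We show by backward induction that each sub-stage $\nu$ has a constant $C_\nu$, depending only on the game, with the following property. For every $x\in T$ at $\nu$, some cached envelope satisfies $\mathrm{Val}_\Gamma(x)\ge v^*(x)-C_\nu\delta$.

Let $W(x)=\max_\sigma Q_\sigma(x)$, and let $C'$ be the constant of the next sub-stage. There are three cases.

- At $(2,\ell-1)$, we have $W(x)=v^*(x)$.
- At $(1,t)$, the selected successor gives $W(x)\ge v^*(x)-C'\delta$.
- At $(2,t)$ with $t<\ell-1$, take the envelopes $\Gamma_j$ supplied by induction at $\tau(x,d^j)$. Set $A_j(d)=\rho(x,d)+\gamma\mathrm{Val}_{\Gamma_j}(\tau(x,d))$. Each slice of $\tau(x,d)$ is a fixed vector multiplied by one coordinate of $d$, so $A_j$ is affine. Assumption 2.1 gives $A_j\le F$. The minimax theorem and Lemma 3.1 yield $W(x)\ge\min_d\max_jA_j(d)\ge v^*(x)-cC'\delta$.

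Finally, let $\Gamma$ be the envelope generated at a nearest point $\hat x\in X$. Envelope values are $\ell$-Lipschitz. The map $\tau(\cdot,d)$ is nonexpansive, so $W$ is $(\ell+1)$-Lipschitz. Therefore
$$\mathrm{Val}_\Gamma(x)\ge\mathrm{Val}_\Gamma(\hat x)-\ell\delta\ge W(\hat x)-\ell\delta\ge W(x)-(2\ell+1)\delta.$$
As $T$ is finite, this completes the induction. At $b$, use $J_{\pi_\Gamma}(b)\ge\mathrm{Val}_\Gamma(b)$. □

## B Optimal Continuations and Values of the Game

### B.1 Generating an Optimal Continuation

**Lemma B.1.** *In any game, let $\pi$ be a behavioural continuation with $J_\pi(x)=v^*(x)$. There is a trajectory from $x$ with the following property. In a sweep over any sample containing it, optimal solutions along it can be chosen so that the envelope stored at $x$ has policy $\pi$ and value function $J_\pi$. If $\pi$ is deterministic, these solutions are vertices.*

*Proof.* Follow $\pi$ against a minimax continuation of player 2. Let $x'$ be a point on this trajectory, reached after $j$ stage transitions with accumulated reward $G$. Let $\pi'$ be the remaining suffix of $\pi$. Either player may switch to a new continuation at $x'$, so
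$$G+\gamma^jJ_{\pi'}(x')\ge v^*(x)\ge G+\gamma^jv^*(x').$$
Thus $\pi'$ is optimal at $x'$.

Proceed backwards along the trajectory. At player 1's sub-stages, choose the rule of $\pi$ and the envelope just generated. At player 2's sub-stages, choose the point mass on that envelope. Inductively, $Q_\sigma=J_{\pi'}$ everywhere. The choice is therefore optimal at $x'$, and Assumption 2.1 gives $\mathrm{Val}_\Gamma=J_{\pi'}$. Deterministic rules and point masses give vertex solutions. □

### B.2 Values of $\mathcal G_\ell$

At each stage $t\le10n$, divide all values by $\kappa_t=\sum_{j=18n+2}^{\ell-1}\gamma^{j-t}$. Since $\kappa_t=\gamma\kappa_{t+1}$, this removes discounting from the backups before stage $10n$.

**Options and plans.** At an amplifying level, an *option* $u$ assigns an allowed pair $(g_u(z),c_u(z))$ to each string $z$. At a branching level, an option is a string $u\in\{0,1\}^n$, and we set
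$$g_u(z)=\frac{\mathbf 1[z\text{ begins with }u]-2^{-n}}{32n},\qquad c_u(z)=0.$$
A *plan* $(u_1,\dots,u_{3n})$ is the following deterministic policy from stage $10n$. In an amplifying mode $k$, it chooses the pair that $u_k$ assigns to $z'$. In a branching mode $k$, it guesses $u_k$. All its other actions are $0$.

**Biases and penalties.** A *bias* is a function $y:\{0,1\}^{7n}\to[-1,1]$. For an option $u$ at level $k$, define
$$f_k(y,u)=\mathbb E_z[y(z)g_u(z)-c_u(z)],\qquad\mathrm{reg}_k(y,u)=\max_{u'}f_k(y,u')-f_k(y,u).$$
An option with zero regret is a *best reply* to $y$. The *penalty* of a random option $u_k$ is
$$\mathrm{pen}_k=-\min_y\mathbb E f_k(y,u_k)=\mathbb E_z\big[\,|\mathbb E\,g_{u_k}(z)|+\mathbb E\,c_{u_k}(z)\big]\ge0.$$
The *neutral* options are the two constant options $(\pm\beta_k,0)$ at an amplifying level, and all strings at a branching level. A distribution on neutral options has zero penalty exactly when it is uniform.

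**Signatures.** For $0\le k<3n$, a *level-$k$ occupancy* is one at either sub-stage of stage $7n+k$. A level-$3n$ occupancy is one at $(1,10n)$. The *signature* of a level-$k$ occupancy is $(y_1,\dots,y_k)$, where $y_i(z)=\mathbb E[a_i\mid z]$.

**Lemma B.2.** *Let $x$ be a level-$k$ occupancy with signature $y$. If $\pi$ executes a privately drawn random plan, with arbitrary actions before stage $10n$, then*
$$J_\pi(x)=\sum_{i\le k}\mathbb E f_i(y_i,u_i)-\sum_{i>k}\mathrm{pen}_i.$$
*Moreover, $v^*(x)=\sum_{i\le k}\max_uf_i(y_i,u)$. Both formulas hold at $b$ with $k=0$.*

*Proof.* Player 2's history is independent of the mode, of $\zeta$ and of player 1's private randomness. Suppose it plays $z'\ne z$. The fingerprint polynomial is then nonzero and has fewer than $q/2$ roots, so mode $0$ contributes at least $1/4$ to $\mathbb E R$. The other modes have total probability at most $1/2$ and satisfy $|R|\le1/4$. Their contribution therefore falls by at most $1/4$. Hence $z'=z$ is always a best response.

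Under this replay, mode $i$ contributes $\mathbb E f_i(y_i,u_i)$. Player 2 may choose the biases for $i>k$ freely, which proves the first formula.

Player 1 attains the stated value of $v^*$ by using best replies at levels $i\le k$ and uniform neutral options afterwards. Conversely, let player 2 choose uniform remaining signs and replay faithfully. Player 1's history at stage $10n$ is independent of the mode, of $z$ and of the signs. Given this history, any deterministic continuation has the payoff of a plan. In particular, in a branching mode it guesses exactly one $n$-bit string correctly throughout. Each level $i>k$ contributes at most zero, which gives the matching upper bound. The case of $b$ is identical, because actions in the first phase have no effect. □

## C The Lower Bound — Proof of Theorem 4.1

Take $\ell$ large, so that $|X|\le2^{n^2/4}$. All asymptotic terms are uniform in $X$ and $\gamma$. We first select the competing options, then construct the sweep, and finally analyse its policy.

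### C.1 Marked Options

For $k\le n$, put $\theta_k=\beta_k/(\omega_k-\beta_k)\le2\beta_k/\omega_k$. The *neutral biases* are the constants $\pm\theta_k/2$ at an amplifying level. At a branching level, they are the indicators of the events "$z$ begins with $u$". Each has a unique best reply, and these replies enumerate the neutral options.

Let $Y_k^0$ consist of the neutral biases and the $k$-th entries of all signatures in $X$. Then $|Y_k^0|\le2^{n^2/2}$. We now define a set $Y_k\supseteq Y_k^0$, a best reply $B_k(y)$ for each $y\in Y_k$, and a set $M_k$ of *marked* options. Write
$$\Delta_k(y)=\min_{u\in M_k}\mathrm{reg}_k(y,u).$$

**Amplifying levels.** Fix a best reply $B_k(y)$ for every $y\in Y_k^0$. Then draw independent uniform signs $w(z)$, and set
$$y^w(z)=\begin{cases}y(z)&\text{if }|y(z)|>\theta_k,\\ \theta_kw(z)/2&\text{otherwise.}\end{cases}$$
This bias has a unique best reply $B_k(y^w)$. It chooses $(\omega_k\operatorname{sign}y(z),\beta_k)$ in the first case and $(\beta_kw(z),0)$ in the second. Define
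$$Y_k=Y_k^0\cup\{y^w:y\in Y_k^0\},\qquad M_k=\{B_k(y^w):y\in Y_k^0\}.$$
Against $y$, the option $B_k(y^w)$ loses nothing where $|y(z)|>\theta_k$, and at most $2\theta_k\beta_k$ elsewhere. Consequently,
$$\Delta_k(y)\le4\beta_k^2/\omega_k=2^{-3k-19}\qquad(y\in Y_k,\ k\le n). \tag{2}$$

Let $\psi_k(u)=\mathbb E_z[w(z)g_u(z)+c_u(z)]$ and $\xi=2^{-3n}$. For $y\in Y_k^0$,
$$\psi_k(B_k(y))\ge\mathbb E_z[w(z)g_{B_k(y)}(z)],$$
$$\psi_k(B_k(y^w))=\beta_k+\omega_k\mathbb E_z\big[w(z)\operatorname{sign}y(z)\,\mathbf 1[|y(z)|>\theta_k]\big].$$
Both averages consist of $2^{7n}$ independent centred terms in $[-1,1]$. By Hoeffding's inequality, each is below $-\xi$ with probability at most $\exp(-2^{n-1})$. There are at most $2n\cdot2^{n^2/2}$ such averages, so we can fix $w$ for which none is below $-\xi$.

We have $\mathrm{pen}_k\ge\mathbb E\psi_k(u_k)$. Thus every random option supported on $B_k(Y_k)$ satisfies
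$$\mathrm{pen}_k\ge\beta_k\Pr(u_k\in M_k)-\xi\qquad(k\le n). \tag{3}$$

**Branching levels.** Put $Y_k=Y_k^0$. For each $y\in Y_k$, order the strings by decreasing $f_k(y,\cdot)$. Include each string in a set $U$ independently with probability $n^{-2}$.

The probability that $U$ misses the first $n^5$ strings of a given order is at most $e^{-n^3}$. By a union bound and Markov's inequality, we can fix $U$ that meets all these initial segments and has $|U|\le2^{n+1}/n^2$. Set $M_k=U$. The list
$$\Lambda_k(y)=\{u:\mathrm{reg}_k(y,u)<\Delta_k(y)\}$$
then has at most $n^5$ elements. Choose a best reply $B_k(y)$, taking it in $U$ whenever $\Delta_k(y)=0$.

At every level, each marked option equals $B_k(y)$ for some $y\in Y_k$. A signature in $Y_1\times\dots\times Y_k$ is *marked* if $B_i(y_i)\in M_i$ for some $i$.

### C.2 The Enlarged Sample and Its Sweep

The *canonical* occupancies with signature $y$ arise as follows. Player 1 always plays $0$. Player 2 plays $0$ in the first phase, and then draws each $a_i$ independently with mean $y_i(z)$.

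Form $X'$ by adding to $X$:

1. the canonical occupancies at both sub-stages for all signatures in $Y_1\times\dots\times Y_k$ with $0\le k<3n$, and their predecessors;
2. the canonical level-$3n$ occupancies for all *marked* signatures in $Y_1\times\dots\times Y_{3n}$;
3. for each level-$3n$ point now present, with signature $y$, the trajectory from Lemma B.1 for the plan $(B_i(y_i))_{i\le3n}$.

The plans in item 3 are optimal by Lemma B.2. Their trajectories are disjoint, since an occupancy determines its predecessors. The set $X'$ is a sample. Along these trajectories, use the solutions of Lemma B.1. Every level-$3n$ envelope then represents its plan exactly.

We next choose solutions at each level-$k$ point with marked signature $y$. By backward induction, the stored policy will satisfy $u_i=B_i(y_i)$ almost surely for $i\le k$. Its envelope will satisfy
$$\mathrm{Val}_\Gamma(x')\ge\sum_{i\le k}f_i(y_i',B_i(y_i)) \tag{4}$$
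at every occupancy $x'$ of that sub-stage, where $y'$ is the signature of $x'$. Both properties hold at level $3n$.

At $(2,7n+k)$, consider the envelopes stored at the canonical points of $(1,7n+k+1)$ that extend $y$ by a neutral bias. These signatures are marked. Let $\lambda^y$ be uniform on their envelopes. Uniform neutral options have zero payoff against every bias, so induction gives
$$Q_{\lambda^y}(x')\ge\sum_{i\le k}f_i(y_i',B_i(y_i)). \tag{5}$$
When $y'=y$, the right-hand side is $v^*(x')$. Hence $\lambda^y$ is optimal, and (4) follows from Assumption 2.1. Any other weights on these envelopes incur a positive penalty at level $k+1$. Thus $\lambda^y$ is the only optimal solution supported on them, and is therefore a vertex.

At $(1,7n+k)$, choose action $0$ and the envelope stored at the canonical point of $(2,7n+k)$ with signature $y$. This is an optimal vertex solution and preserves both properties.

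At all remaining points, choose any optimal vertex solution.

### C.3 The Returned Policy

The returned policy successively draws envelopes and eventually executes a plan $(u_1,\dots,u_{3n})$, with $u_k\in B_k(Y_k)$. Let $e_k$ be its envelope at $(2,7n+k)$ for $k<3n$, and let $e_{3n}$ be its envelope at $(1,10n)$. Write $\mathcal F_k=(e_0,\dots,e_k)$. Conditionally on $\mathcal F_k$, the plan has the law induced by $\pi_{e_k}$.

**Step 1 — A local inequality.** Let $1\le k<3n$. Suppose $e_k$ was generated at $x$, with signature $y$. We claim that
$$\sum_{i\le k}\mathbb E[\mathrm{reg}_i(y_i,u_i)\mid\mathcal F_k]+\mathrm{pen}_{k+1}(\mathcal F_k)\le\min_{i\le k}\Delta_i(y_i), \tag{6}$$
where the penalty is that of the conditional law.

Fix $i\le k$. Replace $y_i$ by a bias in $Y_i$ whose chosen best reply is a marked option attaining $\Delta_i(y_i)$. The resulting signature $\tilde y$ is marked, so $\lambda^{\tilde y}$ is feasible at $x$. By (5), the optimal LP value at $x$ is at least $v^*(x)-\Delta_i(y_i)$.

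This LP value is also at most $J_{\pi_{e_k}}(x)$. By Lemma B.2, the latter is at most $v^*(x)$ minus the left-hand side of (6). The claim follows.

**Step 2 — Marks after level 1 are rare.** For $1\le k<n$, equations (2), (3) and (6) give
$$\Pr(u_{k+1}\in M_{k+1})\le\frac{2^{-3k-19}+\xi}{\beta_{k+1}}\le2^{-k-4}+2^{15-n}.$$

For $n\le k<3n$, apply (6) with $i=n$ on the right. By (2),
$$\frac{2^{-n}}{32n}\sum_u\big|\Pr(u_{k+1}=u\mid\mathcal F_k)-2^{-n}\big|=\mathrm{pen}_{k+1}(\mathcal F_k)\le2^{-3n-19}.$$
It follows that
$$\Pr(u_{k+1}=u\mid\mathcal F_k)\le2^{1-n}\quad\text{for every }u. \tag{7}$$
In particular, $\Pr(u_{k+1}\in U)\le4/n^2$. Summing over the levels yields
$$\Pr(u_k\in M_k\text{ for some }k\ge2)\le\tfrac1{16}+o(1). \tag{8}$$

**Step 3 — The plan has large entropy.** Let $\bar u=(u_{n+1},\dots,u_{3n})$, and fix $j\in\{n+2,n+4,\dots,3n\}$. We first show that
$$H(u_{j-1}\mid\mathcal F_j)+H(u_j\mid\mathcal F_j)\le n+2+10\log n. \tag{9}$$

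Condition on a value of $\mathcal F_j$. If $j=3n$, or if $e_j$ was generated at a marked signature, both options are determined. Otherwise, its signature $y$ has $\Delta_{j-1}(y_{j-1})>0$ and $\Delta_j(y_j)>0$. An option outside $\Lambda_i(y_i)$ has regret at least $\Delta_i(y_i)$, so (6) implies
$$\sum_{i\in\{j-1,j\}}\Pr\big(u_i\notin\Lambda_i(y_i)\mid\mathcal F_j\big)\le1.$$
The entropy of $u_i$ under this conditioning is at most $1+\log n^5+n\Pr(u_i\notin\Lambda_i(y_i)\mid\mathcal F_j)$. Summing and averaging proves (9).

On the other hand, (7) gives $H(u_i\mid\mathcal F_{j-2})\ge H(u_i\mid\mathcal F_{i-1})\ge n-1$ for both $i\in\{j-1,j\}$. The information about $\bar u$ is at least the information about either coordinate. Therefore
$$I(\bar u;\mathcal F_j\mid\mathcal F_{j-2})\ge\frac12\sum_{i\in\{j-1,j\}}\big[H(u_i\mid\mathcal F_{j-2})-H(u_i\mid\mathcal F_j)\big]\ge\frac n2-2-5\log n.$$
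The chain rule, applied over the $n$ values of $j$, gives
$$H(\bar u)\ge n^2/2-O(n\log n). \tag{10}$$

**Step 4 — Some mark is likely.** Every level-$3n$ point added to $X$ has a marked signature. Hence at most $|X|$ stored plans have no marked coordinate. Let $P$ be the probability that the executed plan has a marked coordinate. Since $\bar u$ consists of $2n^2$ bits,
$$H(\bar u)\le1+\log|X|+2n^2P\le1+n^2/4+2n^2P.$$
Together with (10), this gives $P\ge1/8-o(1)$. Subtracting (8), we obtain
$$\Pr(u_1\in M_1)\ge\tfrac1{16}-o(1).$$

**Step 5 — Exploitability.** Apply (3) to the unconditional law of $u_1$. Since $\beta_1=2^{-15}$, we have $\mathrm{pen}_1>2^{-20}$ for large $n$.

By Lemma B.2, $v^*(b)=0$. In the original units, the exploitability of the returned policy is therefore
$$\kappa_0\sum_k\mathrm{pen}_k>2^{-20}\kappa_0.$$
Finally, $\kappa_0\ge(\ell-18n-2)\gamma^\ell\ge\ell\gamma^\ell/16$ for large $\ell$. The exploitability thus exceeds $2^{-24}\ell\gamma^\ell$. □
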